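# The Value of the Horse Race: Complexity as a Private Channel in Algorithm Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender commits to a public strategy, and receivers with different amounts of data learn how to reply to it. We determine exactly what a patient sender earns against the best learning algorithms, as a function of the ratio of her strategy's description length to her horizon. The answer is the value of a dynamic persuasion problem in which delaying one bit of information by one period costs one bit of description. Every efficient algorithm concedes this value, and a single algorithm concedes no more. In Rubinstein's monopoly market, the profit from discrimination survives at every positive ratio.

## 1. Introduction

Can a good enough learning algorithm stop a strategic first mover from profiting from complexity? Rubinstein (1993) showed that a monopolist can use a complicated random price to serve sophisticated buyers while turning away coarse ones. Cho and Libgober (2021), henceforth CL, observed that giving the coarse buyers more thresholds only invites a more complicated price. They called this a *horse race*, and proposed a way to end it. An algorithm that enriches its decision rule as data accumulate will eventually reply rationally to whatever the seller has chosen.

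That argument fixes the seller's strategy and then lets the data grow. A seller who discounts the future, however, only needs to confuse the algorithm over her own horizon. The more patient she is, the more elaborate a strategy she will choose. The race is therefore between complexity and data, and this paper determines its outcome.

We study a Sender with effective horizon $T$ whose strategy has description length at most $\kappa T$. Her audience may include a rational Receiver, as in Rubinstein's market, and algorithmic Receivers who accumulate data at different rates. We call an algorithm *efficient* if no rival from a given countable class outperforms it by a non-vanishing margin. Our main result is that, in every game of this kind,

$$
\min_{\text{efficient algorithms}}\ \liminf_{T\to\infty}\ \sup_{\text{strategies of length}\ \le\ \kappa T}\ \text{Sender's payoff}\ =\ V(\kappa).
$$

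Here $V(\kappa)$ is the value of a problem with no learning in it. The Sender picks a martingale of beliefs, and each Receiver moves along it at his own speed. Her only constraint is that the information withheld, integrated over time, is at most $\kappa$. The value depends neither on the language in which strategies are written nor on the class of rivals, within the broad limits specified below.

The formula has three consequences.

- With a single Receiver, complexity is worthless and the message of CL survives discounting. In general, if complexity pays at some budget, it pays at every positive budget.
- In Rubinstein's market, every efficient algorithm concedes the profit from discrimination, however small $\kappa>0$ is.
- Returns to data need not vanish when the data are generated strategically. The Sender can make a twofold advantage in data worth a quarter of the value of perfect information, however large both datasets are.

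Finally, if one-way functions exist, then against efficient polynomial-time algorithms the Sender obtains $V(\infty)$ with any positive budget.

## 2. Environment

### 2.1. Stage Games

#### 2.1.1. Actions and Payoffs

The state $\theta$ lies in a finite set $\Theta$. Its distribution $\pi$ has full support and rational entries. The Sender knows $\pi$, while the algorithm designer does not.

The Sender posts a public offer $p=(x,z)$. The *terms* $x$ lie in a finite set. The *label* $z\in\mathbb N$ does not affect payoffs; one can think of a product code or fine print. A strategy $\sigma$ assigns a finitely supported distribution over offers to each state.

Receivers $i=1,\dots,m$ see $p$ and choose actions $a_i$ from finite sets $A_i$. Receiver $i$ obtains $v_i(\theta,x,a_i)$, and the Sender obtains $u(\theta,x,a_1,\dots,a_m)$. Outside the examples, payoffs are normalized to $[0,1]$.

We assume that at no terms $x$ do two actions give a Receiver the same payoff in every state. A belief $q\in\Delta(\Theta)$ is *strict* at $x$ if each Receiver has a unique best reply, denoted $y_i(x,q)$. Strict beliefs are open and dense, since the others lie in finitely many hyperplanes.

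#### 2.1.2. Running Example: Monopoly Market

Quality is $\theta\in\{L,H\}$, and two buyers each value the good at $v_\theta$. The price is $x_L$ or $x_H$, where $0<x_L<v_L<x_H<v_H$. At the high price, a buyer is indifferent when the probability of $H$ is $\beta=(x_H-v_L)/(v_H-v_L)$.

Production is free in state $L$. In state $H$, serving buyer $i$ costs $e_i$. We assume

$$e_2<v_H,\qquad \beta(e_1+e_2)>2x_H,\qquad \pi(H)<\beta .$$

Thus the seller would like to sell high quality to buyer 2 alone. Buyer 2 is rational, and buyer 1 follows an algorithm.

### 2.2. Algorithm Game

The Sender chooses $\sigma$ once and for all. The pairs $(\theta_t,p_t)$, $t=0,1,\dots$, are then IID. Let $D_n$ consist of the first $n$ pairs.

Receivers have *data rates* $0<c_1<\dots<c_m\le\infty$, where $c_1$ is finite and all finite rates are at most 1. An *algorithm* $\tau$ maps a dataset and an offer to a possibly random recommendation for each Receiver with a finite rate. It may depend on the discount factor. At date $t$, Receiver $i$ follows his recommendation in $\tau(D_{\lfloor c_it\rfloor})(p_t)$.

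If $c_m=\infty$, Receiver $m$ is *rational*: he knows $(\pi,\sigma)$ and best replies. When indifferent, he may use any best reply that is uniquely optimal at some belief. Such a reply exists because strict beliefs are dense.

Date $t$ has weight $(1-\delta)\delta^t$. We write $\mathcal U_s(\sigma,\tau)$ and $\mathcal U_i(\sigma,\tau)$ for the resulting expected payoffs, and set $T=1/(1-\delta)$.

CL use long-run averages, and they absorb the rational buyer into the seller's payoff function. We discount, and we let that buyer's behavior depend on $\sigma$, as it does in Rubinstein (1993).

## 3. Complexity and Algorithm Desiderata

### 3.1. The Sender's Budget

Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $\|\cdot\|$ for the $\ell_1$ norm.

Fix strategies $\sigma^1,\dots,\sigma^M$ with rational probabilities, called *templates*. A list $k=(k_1,\dots,k_J)\in\{1,\dots,M\}^J$ defines a *table strategy* $\sigma_k$. It draws a category $j$ uniformly, follows template $k_j$, and appends $j$ to the label.

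**Definition 1.** *A language assigns a length $\operatorname{len}(\sigma)\in[0,\infty]$ to each strategy, so that*

1. *$\sum_\sigma e^{-\operatorname{len}(\sigma)}\le1$, and*
2. *for any fixed templates, $\max_k\operatorname{len}(\sigma_k)\le J\log M+o(J)$ as $J\to\infty$.*

The first condition holds for every prefix-free code. The second says that the language can store a lookup table. We fix any language and, for $\kappa\in(0,\infty]$, let

$$\Sigma_\delta(\kappa)=\{\sigma:\operatorname{len}(\sigma)\le\kappa T\}.$$

### 3.2. Efficiency

When $\sigma$ may be as complex as the horizon is long, no algorithm can always find the rational reply in time. We ask instead that it do as well as its rivals.

The *table learner* for given templates and a given $\pi$ treats the entries $k_j$ as independent and uniform. It computes the posterior of the current state and recommends best replies, with fixed conventions at ties and after null events. It need not know $J$. Fix any countable class $\mathcal R$ of algorithms that contains all table learners. The class may also contain, for example, every computable algorithm.

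**Definition 2.** *An algorithm $\tau$ is efficient if, for every $\rho\in\mathcal R$, every $\pi$ and every algorithmic Receiver $i$,*

$$\limsup_{\delta\to1}\ \sup_\sigma\ \big[\mathcal U_i(\sigma,\rho)-\mathcal U_i(\sigma,\tau)\big]\le0 .$$

This only removes algorithms that are weakly dominated in the limit. Indeed, any algorithm can be added to $\mathcal R$. Theorem 2 then gives an efficient algorithm that is asymptotically at least as good against every strategy. If the original was inefficient, the improvement is strict along some sequence of strategies.

## 4. Statements of the Main Results

We first describe the problem to which the algorithm game reduces.

**Definition 3.** *A schedule $\mathcal S$ consists of times $0=t_0<t_1<\dots<t_L$ and finite-valued signals $S_0,\dots,S_L$, jointly distributed with $\theta\sim\pi$. The terms $x$ are a function of $S_0$.*

Write $S^l=(S_0,\dots,S_l)$ and $q_l=\mathbb P(\theta\in\cdot\mid S^l)$. For $s\in[0,\infty]$, let $l(s)$ be the largest $l$ with $t_l\le s$. Then $q_{l(s)}$ is a martingale in $s$. It represents what a learner with $sT$ observations infers from the current offer.

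With $I_l=I(\theta;S_l\mid S^{l-1})$, the *cost* of the schedule is

$$
C(\mathcal S)=\sum_{l=1}^Lt_lI_l=\int_0^\infty\big[H(\theta\mid S^{l(s)})-H(\theta\mid S^L)\big]\,ds .
$$

A schedule is *strict* if every $q_l$ is almost surely strict at $x$. Its payoff is then

$$
W(\mathcal S)=\int_0^\infty e^{-t}\;\mathbb E\,u\big(\theta,x,y_1(x,q_{l(c_1t)}),\dots,y_m(x,q_{l(c_mt)})\big)\,dt .
$$

Define

$$
V(\kappa)=\sup\{W(\mathcal S):\ \mathcal S\text{ is strict and }C(\mathcal S)\le\kappa\}.
$$

A schedule of zero cost has $q_0=q_L$. Hence $V(0)$ is the *rational benchmark*: the commitment payoff when all Receivers know $\sigma$ and, as in CL, best replies are strict.

Two schedules can be mixed by merging their times and recording a coin toss in $S_0$. This mixes their costs and payoffs. So $V$ is nondecreasing and concave, and therefore continuous on $(0,\infty)$.

**Theorem 1.** *For every $\kappa\in(0,\infty]$ and every efficient algorithm $\tau$,*

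$$\liminf_{\delta\to1}\ \sup_{\sigma\in\Sigma_\delta(\kappa)}\mathcal U_s(\sigma,\tau)\ \ge\ V(\kappa).$$

**Theorem 2.** *There is an efficient algorithm $\tau^*$, which does not depend on $u$, $\pi$ or $\kappa$, such that for every $\kappa\in(0,\infty]$,*

$$\lim_{\delta\to1}\ \sup_{\sigma\in\Sigma_\delta(\kappa)}\mathcal U_s(\sigma,\tau^*)\ =\ V(\kappa).$$

The designer needs no costly threats to enforce this bound.

**Corollary 1.** *Fix $\pi$, $\kappa>0$ and $\varepsilon>0$. For $\delta$ close to 1, the algorithm $\tau^*$ and some lottery over $\Sigma_\delta(\kappa)$ form an $\varepsilon$-equilibrium. That is, the Sender cannot gain more than $\varepsilon$ within her budget, and no other algorithm gains more than $\varepsilon$ for any Receiver. The Sender's payoff is within $\varepsilon$ of $V(\kappa)$.*

The algorithm $\tau^*$ averages over the whole language. The next result shows that heavy computation cannot be avoided when $V(\kappa)<V(\infty)$. Take $T$ to be an integer. Call an algorithm *polynomial-time* if it runs in time polynomial in $T$ and the size of its input. Call a language *programmable* if a table produced by a fixed polynomial-time program from $T$ and an $n$-bit seed has length $O(n+\log T)$.

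**Theorem 3.** *Suppose that the language is programmable and that one-way functions secure against polynomial-size circuits exist. Then, for every efficient polynomial-time $\tau$ and every $\kappa>0$,*

$$\liminf_{T\to\infty}\ \sup_{\sigma\in\Sigma_\delta(\kappa)}\mathcal U_s(\sigma,\tau)\ \ge\ V(\infty).$$

## 5. Applications

Proofs for this section are in Appendix D.

### 5.1. When Does the Rational Benchmark Emerge?

**Proposition 1.**

1. *Either $V(\kappa)=V(0)$ for all $\kappa$, or $V(\kappa)>V(0)$ for all $\kappa>0$.*
2. *With a single Receiver, $V(\kappa)=V(0)$ for all $\kappa$.*
3. *With one algorithmic and one rational Receiver, $V(\infty)$ is the value of static persuasion, with strict replies, when the Sender can add a private message to the rational Receiver.*

In the setting of part 3, an efficient algorithm can therefore hold the Sender to the rational benchmark exactly when a private channel to the rational Receiver would be worthless to her.

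### 5.2. Returning to the Running Example

**Proposition 2.** *In the monopoly market, $V(0)\le2x_L\pi(L)$. For every $\kappa>0$,*

$$
V(\kappa)\ \ge\ 2x_L\Big(1-\frac{\pi(H)}{\beta}\Big)+\frac{\pi(H)}{\beta}\,(x_H-\beta e_2).
$$

As $x_H\to v_H$, the right side tends to $2x_L\pi(L)+\pi(H)(v_H-e_2)$. This is the profit from selling low quality to everyone and high quality to buyer 2 alone, at his full valuation. So $V$ jumps at zero when $x_H$ is close to $v_H$. Rubinstein's conclusion holds against every efficient algorithm, even when the seller's strategy is short relative to the data.

### 5.3. Returns to Data

Suppose that two algorithmic Receivers face the same decision problem $v(\theta,a)$, and that $u=v(\theta,a_2)-v(\theta,a_1)$. For instance, the Sender may share the gains of the Receiver with more data while taking the other side of his competitor's trades. Here $V(0)=0$. Let $c=c_1/c_2$, and let

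$$G=\mathbb E\max_av(\theta,a)-\max_a\mathbb E\,v(\theta,a)$$

be the value of perfect information.

**Proposition 3.** *For every $\kappa\ge\log|\Theta|$, we have $V(\kappa)=G\,(1-c)\,c^{\,c/(1-c)}$.*

At $c=1/2$ this equals $G/4$. No rational Receiver is involved, and the two Receivers may run the same code.

## 6. Overview of the Proofs of the Main Results

### 6.1. Implementing a Schedule (Theorem 1)

The Sender cannot change her strategy over time. She must build the timing of disclosure into a single IID process.

To do so, she attaches to each offer a tree of attributes. One branch carries $S_0,\dots,S_L$, and the others carry decoys with the same distribution. Her table records which branch is informative in each category.

With $T/b$ categories, a learner holding $sT$ observations has about $sb$ in each. The tree has about $e^{bt_lI_l}$ alternatives at depth $l$. We show that this is enough to hide $S_l$ until $s=t_l$. The table then has length about $C(\mathcal S)T$.

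We also need the learner to understand $S_l$ soon after $t_l$. This follows by accounting. A Bayesian's cumulative excess logarithmic loss is at most the length of the table, and the planned delays already use up that allowance. So there can be almost no further delay. Efficiency and strictness transfer the conclusion from the table learner to $\tau$.

### 6.2. Holding the Sender to a Schedule (Theorem 2)

Start with a Bayesian whose prior is proportional to $e^{-\operatorname{len}(\sigma)}$. Against any fixed $\sigma$, his cumulative excess loss is at most about $\operatorname{len}(\sigma)$. But his forecasts need not be calibrated under that $\sigma$, and they need not form a martingale as his sample grows. The Sender might exploit either failure.

Our algorithm uses these forecasts, and the rivals' recommendations, only to sort offers into cells. It estimates the distribution of the state in each cell on fresh data, and it refines the cells without ever merging them. The cells then form a schedule whose expected cost is at most about $\kappa$. A perturbation argument handles estimation error and ties.

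## 7. Conclusion

### 7.1. Literature

The model and the question come from CL and Rubinstein (1993). Piccione and Rubinstein (2003) construct price sequences that separate consumers with different memory lengths. In the two earlier papers, the buyers' limitations are restrictions on their decision rules. In Theorems 1 and 2, the only limitation is finite data.

Several papers recover the commitment payoff against a single learner, including Deng, Schneider and Sivan (2019), Lin and Chen (2024), and Sood and Best (2025). Collina, Fullerton, Liu and Weinberg (2026) construct jointly non-manipulable algorithms for several learners. These papers hold the set of actions or signals fixed as data grow. The effect studied here arises when it grows with the horizon and Receivers differ in what they know.

The closest technical precedent is Schieler and Cuff (2014). They characterize the payoff attainable with a limited secret key against an adversary who observes the past, and their key rate is a conditional mutual information. Neyman and Okada (2000) and Gossner and Vieille (2002) study related entropy budgets in zero-sum games, and Le Treust and Tomala (2019) obtain an information constraint in persuasion.

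Our problem differs from that of Schieler and Cuff in three ways. Their encoder sees a whole block of states, while our Sender is stationary, which produces the martingale and the weights $t_l$. Our Receivers are several and have their own objectives. Finally, their adversary knows the code, whereas our upper bound must come from an algorithm that does not. The reduced problem is related to dynamic persuasion (Ely 2017) and to information hierarchies (Brooks, Frankel and Kamenica 2022).

Several proof ingredients are borrowed. Lemma 1 is the classical bound of Solomonoff (1978) and Barron (1987). The decoys resemble Rivest's (1998) chaff, and their analysis is a soft-covering argument in the tradition of Wyner (1975). Locating a sharp threshold through an area bound is familiar from coding theory (Kudekar et al. 2017). Sorting by other forecasts and recalibrating is the idea behind multicalibration (Hébert-Johnson et al. 2018) and calibeating (Foster and Hart 2023). Theorem 3 follows the usual route from cryptography to hardness of learning (see Kearns and Valiant 1994).

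### 7.2. Discussion of Model Assumptions

**Nested Data.** The proof of Theorem 1 treats each Receiver separately, so it holds however their samples overlap. Theorem 2 uses the fact that the samples are nested. We do not determine the value for independent samples.

**Number of Offers.** The strategies used in Theorem 1 have $O(T)$ distinct offers. In the terms of CL's horse race, a number of prices proportional to the horizon suffices.

**Commitment by the Designer.** A designer who could commit to a dominated algorithm might deter complexity, for example by boycotting unfamiliar offers. Theorem 1 implies that successful deterrence requires a non-vanishing loss for some Receiver against some strategies.

### 7.3. Final Remarks

A public strategy acts as a private message to those who have enough data to interpret it. Good algorithm design limits the Sender to one bit-period of concealment for each bit of complexity. It cannot remove this channel without sacrificing the Receivers' own payoffs against some strategies.

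## A. Two Lemmas

**Lemma 1.** *Let $P$ be the distribution of $(\theta,p)$. Consider a Bayesian with a prior over such distributions, who gives each dataset $D_N$ probability at least $e^{-K}P^N(D_N)$. Let $f_n$ be his forecast of the state given $D_n$ and the current offer. Then, under $P$,*

$$
\sum_{n<N}\big(\mathbb E[-\log f_n(\theta)]-H(\theta\mid p)\big)\le K. \tag{A.1}
$$

*Proof.* The relative entropy of $P^N$ with respect to the Bayesian's distribution is at most $K$. By the chain rule, it is a sum of conditional relative entropies, one for each offer and one for each state. The terms for offers are nonnegative. The terms for states are the summands in (A.1). ∎

Now take any schedule, not necessarily strict. A *node* $\nu$ of depth $l$ is a value of $S^l$ with positive probability. Its mass vector is $\phi_\nu(\theta)=\mathbb P(\theta,S^l=\nu)$.

A *plan* prescribes a profile of actions for the algorithmic Receivers at each node of depth less than $L$. It also prescribes an action for the rational Receiver, if there is one, at each node of depth $L$. Each prescription must consist of the best replies to some strict belief at the node's terms.

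Let $r_\nu\ge0$ be the largest gain, weighted by $\phi_\nu$, that a Receiver obtains by departing from his prescription at $\nu$. The plan's *regret* is $\sum_\nu r_\nu$. Its *value* is $\int_0^{t_L}e^{-t}\,\mathbb Eu\,dt$, where Receiver $i$ follows the prescription at depth $l(c_it)$.

**Lemma 2.** *Fix $\varepsilon>0$, $L$, an upper bound on $t_L$ and a positive lower bound on $\min_\theta\pi(\theta)$. There is $r>0$ such that every plan with regret at most $r$ has value at most $V(C(\mathcal S)+\varepsilon)+\varepsilon$. The choice of $r$ does not depend on $u$.*

*Proof.* There are finitely many possible prescriptions. So there is $\gamma\in(0,1]$ such that each is optimal, by a margin of at least $\gamma$, on a nonempty open set of beliefs.

We add mass to the nodes, starting with the deepest. Let $\zeta_\nu$ be the total vector already added below $\nu$. At $\nu$, add $\lambda_\nu\omega_\nu$, where

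$$\lambda_\nu=\big(r_\nu+\|\zeta_\nu\|+r\|\phi_\nu\|\big)/\gamma$$

and the belief $\omega_\nu$ lies in the open set for the prescription at $\nu$. Choose $\omega_\nu$ so that both it and the normalization of $\phi_\nu+\zeta_\nu+\lambda_\nu\omega_\nu$ are strict. This excludes only a nowhere dense set. The added mass follows the path to $\nu$, and then continues along a new path that never splits.

At $\nu$, the prescription now beats every alternative by at least $\gamma\lambda_\nu-r_\nu-\|\zeta_\nu\|>0$.

Let $\Lambda_l$ be the mass added at depths $l$ or greater. Then $\Lambda_l\le\Lambda_{l+1}+(2r+\Lambda_{l+1})/\gamma$, so $\Lambda_0\le2r(1+1/\gamma)^{L+1}$. Let $\zeta$ be the total added vector, and set $\eta=2\Lambda_0/\min_\theta\pi(\theta)$, which is less than 1 for small $r$.

Scale all masses by $1-\eta$. The remainder $\pi-(1-\eta)(\pi+\zeta)$ is positive in every state. It is therefore a positive combination of finitely many beliefs that are strict at some fixed terms. Attach these as new paths that never split.

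The result is a strict schedule $\mathcal S'$ with prior $\pi$ and the same times. Its law is a mixture that puts weight $1-\eta$ on the old law, and at old nodes the best replies agree with the plan. Hence $W(\mathcal S')$ is at least $1-\eta$ times the plan's value.

Conditioning on the component of the mixture gives

$$(1-\eta)H(\theta\mid S^l)\le H'(\theta\mid S^l)\le(1-\eta)H(\theta\mid S^l)+\eta\log|\Theta|+H_2(\eta),$$

where $H'$ is computed under $\mathcal S'$ and $H_2$ is binary entropy. Thus $C(\mathcal S')\le C(\mathcal S)+t_L(\eta\log|\Theta|+H_2(\eta))$. Taking $r$ small completes the proof. ∎

## B. Proofs of Theorems 1 and 3

Fix $\varepsilon>0$. By continuity of $V$, or by definition if $\kappa=\infty$, there is a strict schedule with cost $C<\kappa$ and payoff $W>V(\kappa)-\varepsilon$. Perturbing its law while keeping its support and the marginal $\pi$, we may assume that all its probabilities are rational.

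### B.1. The Strategies

Fix $b\ge1$. Let $M_l$ be the least power of 2 that is at least $e^{bt_lI_l}$. Form a rooted tree in which each vertex of depth $l-1$ has $M_l$ children. It has $M=\prod_{l=1}^LM_l$ leaves.

A *marking* $\xi$ assigns a value of $S_l$ to each vertex of depth $l$. Let $Q$ be the following law on markings. The root is marked according to the law of $S_0$. Given the marks on the path to a vertex of depth $l-1$, its children are marked independently according to $\mathbb P(S_l\in\cdot\mid S^{l-1})$.

For a leaf $\lambda$, let $\xi[\lambda]$ be the marks on the path to $\lambda$. Under $Q$ they have the law of $S^L$. Template $\lambda$ is the strategy that gives $(\theta,\xi)$ the joint law

$$Q(\xi)\;\mathbb P\big(\theta\mid S^L=\xi[\lambda]\big).$$

Its state marginal is $\pi$. The offer has label $\xi$ and the terms determined by the root's mark.

Let $J=\lceil T/b\rceil$, and draw the table $k$ uniformly. Then

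$$
J\log M\le(T/b+1)(bC+L\log2). \tag{B.1}
$$

Since $C<\kappa$, every $\sigma_k$ lies in $\Sigma_\delta(\kappa)$ once $b$, and then $T$, is large.

For an offer with category $j$ and marking $\xi$, put $S^L=\xi[k_j]$. Given any $k$, the pair $(\theta,S^L)$ has the law in the schedule, and the rational posterior is $q_L$.

Let $k^l$ list the depth-$l$ ancestors of $k_1,\dots,k_J$, and let $l_n=l(n/T)$. For a fresh pair $(\theta,p)$, define

$$g_n=\mathbb P(\theta\in\cdot\mid D_n,p,k^{l_n}).$$

This is the belief of a learner who is also told $k^{l_n}$. Let $f_n=\mathbb P(\theta\in\cdot\mid D_n,p)$ be the table learner's forecast.

**Lemma 3.** *There is a constant $\alpha$, depending only on the schedule, such that for every $\bar t\ge t_L$,*

$$
\limsup_{T\to\infty}\frac1T\sum_{n<\bar tT}\mathbb E\big[\mathrm{KL}(g_n\|q_{l_n})+\mathrm{KL}(g_n\|f_n)\big]\le\frac{\alpha}{\sqrt b}.
$$

### B.2. Proof of Lemma 3

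**Step 1: Nothing is learned early.** Fix $l<L$ and an integer $n\le t_{l+1}T$. Define

$$
\Delta=nH(\theta\mid S^l)-H(\theta_0,\dots,\theta_{n-1}\mid p_0,\dots,p_{n-1},k^l).
$$

Every template gives $\xi$ the law $Q$, so the offers alone are independent of $k$. Given the offers and $k^l$, the entries of the table are therefore independent and uniform below their known ancestors. Write $j_s$, $\xi_s$ and $q_{l,s}$ for the category, the marking and the value of $q_l$ at observation $s$. Then $\Delta=\sum_j\mathbb E\log R_j$, where

$$
R_j=\operatorname*{average}_{\lambda}\ \prod_{s<n:\,j_s=j}\frac{\mathbb P(\theta_s\mid S^L=\xi_s[\lambda])}{q_{l,s}(\theta_s)}
$$

and $\lambda$ ranges over the leaves with the same depth-$l$ ancestor as $k_j$.

Fix $j$. For $h>l$, let

$$Z_h=\sum_{s<n}\mathbf 1[j_s=j]\,\log\frac{q_{h,s}(\theta_s)}{q_{h-1,s}(\theta_s)} .$$

Condition on $k$, the categories, the states and the marks on the informative branches. Suppose that the paths to $\lambda$ and $k_j$ agree exactly up to depth $d$, where $l\le d\le L$. The remaining marks on the path to $\lambda$ have law $\mathbb P(\cdot\mid S^d)$, independently across observations and independently of the states. So the term for $\lambda$ has conditional mean $\exp(Z_{l+1}+\dots+Z_d)$.

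Such leaves form a fraction at most $1/(M_{l+1}\cdots M_d)$ of those in the average. Jensen's inequality gives

$$
\mathbb E\log R_j\le\mathbb E\log\sum_{d=l}^L\exp\sum_{h=l+1}^d(Z_h-\log M_h)\le\log(L+1)+\sum_{h>l}\mathbb E(Z_h-\log M_h)^+ .
$$

Each $Z_h$ is a sum of $n$ IID terms. Its mean is $nI_h/J\le bt_hI_h\le\log M_h$. Its variance is at most

$$bt_L\,\mathbb E\Big[\log^2\frac{q_h(\theta)}{q_{h-1}(\theta)}\Big].$$

Hence $\mathbb E(Z_h-\log M_h)^+\le\sqrt{\operatorname{Var}Z_h}$, and $\Delta\le\alpha_1J\sqrt b$ for a constant $\alpha_1$ depending only on the schedule.

By the chain rule, and because conditioning reduces entropy,

$$\sum_{s<n}\big[H(\theta\mid S^l)-H(\theta_s\mid D_s,p_s,k^l)\big]\le\Delta .$$

Since $S^l$ is determined by the offer and $k^l$, every summand is nonnegative. When $l_s=l$, the summand equals $d_s:=\mathbb E\,\mathrm{KL}(g_s\|q_{l_s})$.

Take $n=\lfloor t_{l+1}T\rfloor$. This covers all $s$ with $l_s=l$ except at most one, for which $d_s\le\log|\Theta|$. Also, $d_s=0$ when $l_s=L$. Summing over $l$ gives

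$$
\sum_sd_s\le L\big(\alpha_1J\sqrt b+\log|\Theta|\big). \tag{B.2}
$$

**Step 2: Nothing is learned late.** The table learner gives each table prior probability $M^{-J}$. Apply Lemma 1 with $K=J\log M$ and $N=\lceil\bar tT\rceil$, and average over $k$. Under every table, $H(\theta\mid p)=H(\theta\mid S^L)$. Moreover,

$$\mathbb E[-\log f_n(\theta)]=H(\theta\mid S^{l_n})-d_n+\mathbb E\,\mathrm{KL}(g_n\|f_n)$$

and

$$\sum_{n<N}\big[H(\theta\mid S^{l_n})-H(\theta\mid S^L)\big]=\sum_{l=1}^L\lceil t_lT\rceil I_l\ge CT .$$

Therefore

$$\sum_{n<N}\mathbb E\,\mathrm{KL}(g_n\|f_n)\le J\log M-CT+\sum_nd_n .$$

Together with (B.1) and (B.2), this proves the lemma. ∎

### B.3. Proof of Theorem 1

Fix an algorithmic Receiver $i$. His *target* with $n$ observations is $a_n^*=y_i(x,q_{l_n})$. Since the schedule is finite and strict, targets are optimal at $q_{l_n}$ by some common margin $\gamma>0$.

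Let $a_n$ be the recommendation of $\tau$, and let $a_n'$ be that of the table learner $\rho$. Conditioning on $(D_n,p,k^{l_n})$ and on the algorithm's randomization gives

$$
\begin{aligned}
\mathbb E[v_i(\theta,x,a_n)-v_i(\theta,x,a_n^*)]&\le-\gamma\,\mathbb P(a_n\ne a_n^*)+\mathbb E\|g_n-q_{l_n}\|,\\
\mathbb E[v_i(\theta,x,a_n')-v_i(\theta,x,a_n^*)]&\ge-\mathbb E\|g_n-f_n\| .
\end{aligned}
$$

Let $w_{i,n}$ be the total discount weight of the dates with $\lfloor c_it\rfloor=n$. Subtracting and summing,

$$
\gamma\sum_nw_{i,n}\mathbb P(a_n\ne a_n^*)\le\mathbb E_k\big[\mathcal U_i(\sigma_k,\rho)-\mathcal U_i(\sigma_k,\tau)\big]+\sum_nw_{i,n}\mathbb E\big[\|g_n-q_{l_n}\|+\|g_n-f_n\|\big].
$$

By efficiency, the first term on the right has nonpositive limit superior.

For the second term, note that $w_{i,n}\le2/(c_iT)$, and that sample sizes $n\ge\bar tT$ have total weight at most $e^{-\bar t}$. Lemma 3 and the Pinsker and Cauchy–Schwarz inequalities bound its limit superior by

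$$4e^{-\bar t}+\frac4{c_i}\big(2\alpha\bar t/\sqrt b\big)^{1/2}.$$

Choose $\bar t$, and then $b$, so that this is at most $\gamma\varepsilon$ for every algorithmic Receiver.

Each algorithmic Receiver then misses his target with discounted probability at most $\varepsilon+o(1)$. A rational Receiver always plays $y_m(x,q_L)$. If all targets were met, the Sender's payoff would be a Riemann sum converging to $W$. Hence

$$
\liminf_{\delta\to1}\ \mathbb E_k\,\mathcal U_s(\sigma_k,\tau)\ \ge\ V(\kappa)-(m+1)\varepsilon . \tag{B.3}
$$

Some table does at least as well as the average, and $\varepsilon$ was arbitrary. ∎

### B.4. Proof of Theorem 3

We use the theorem of Håstad, Impagliazzo, Levin and Luby (1999). Under our hypothesis, for any polynomial output length, there is a polynomial-time generator whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits.

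Carry out the construction above with $\kappa=\infty$. A table consists of $O(T)$ bits. Produce them with the generator from a seed of $\lceil\sqrt T\rceil$ bits. The resulting strategies have length $O(\sqrt T)$, so they eventually meet any positive budget.

A randomized polynomial-size circuit can, given $k$, output 1 with probability within $\varepsilon$ of $\mathcal U_s(\sigma_k,\tau)$. It samples a date from the discount weights truncated at a large multiple of $T$, and simulates play up to that date. It runs $\tau$, looks up the rational reply using $k$, and outputs 1 with probability approximately $u$.

Replacing uniform tables by generated ones therefore lowers the Sender's expected payoff by at most $2\varepsilon+o(1)$. The theorem follows from (B.3). ∎

## C. Proof of Theorem 2

Fix $\varepsilon$ with $1/\varepsilon$ a positive integer. We first construct an algorithm for this $\varepsilon$. Below, $O(\varepsilon)$ hides constants depending only on $\Theta$, the action sets and the data rates. Terms written $o(1)$ vanish as $\delta\to1$, uniformly over $\sigma$, $u$ and all $\pi$ with $\min_\theta\pi(\theta)\ge\varepsilon$.

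### C.1. The Algorithm

Let $f_n$ now be the forecast of a Bayesian who draws $\sigma$ with probability proportional to $e^{-\operatorname{len}(\sigma)}$, and independently draws the state distribution uniformly from $\Delta(\Theta)$.

Under the uniform prior, all vectors of state counts are equally likely. So any sequence of $N$ states has at least $(N+1)^{-|\Theta|}$ times its probability under $\pi$. Thus (A.1) holds with

$$K=\operatorname{len}(\sigma)+|\Theta|\log(N+1). \tag{C.1}$$

Let $B=\lceil\varepsilon T\rceil$ and $L=\varepsilon^{-2}$. *Block* $l$ consists of the integers $lB,\dots,(l+1)B-1$. Enumerate $\mathcal R$. For $l<L$ and any offer $p$, compute:

- the average $\bar f_l(p)$ of the forecasts $f_n$ at $p$, over $n$ in block $l$;
- for each of the first $1/\varepsilon$ rivals $\rho$ and each algorithmic Receiver $i$, the average $\bar\rho_{i,l}(p)\in\Delta(A_i)$ of the distribution of $\rho$'s recommendation to $i$ at $(D_n,p)$, over $n$ in block $l$, with weights proportional to $w_{i,n}$.

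Round every coordinate up to a positive multiple of $\varepsilon^2$. Let $S_l(p)$ consist of the result and the terms $x$. The *cell* of $p$ is $S^l(p)=(S_0(p),\dots,S_l(p))$. Cells depend only on observations in blocks $0,\dots,l$. Their number is bounded by some $\Gamma$ that does not depend on $T$ or $\sigma$.

Using the observations in block $l+1$, compute the empirical distribution of the state in each cell, taking it to be uniform in empty cells. Move it by at most $1/T$ to a strict belief $\hat q_l$. When the sample size lies in block $l+2$, recommend $y_i(x,\hat q_l)$ to Receiver $i$. At sample sizes outside blocks $2,\dots,L+1$, use any fixed rule.

The current pair $(\theta,p)$ is independent of every Receiver's data. In computing payoffs, we may therefore replace it by a fresh pair that is independent of the whole data sequence. Let $q_l$ be the distribution of the fresh state given its cell and the data.

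In each cell, the cell's probability times the error in the empirical conditional distribution is at most twice the $\ell_1$ error in the empirical joint masses. Block $l+1$ is independent of the definition of the cells. Summing over cells and applying the Cauchy–Schwarz inequality gives

$$
\mathbb E\|\hat q_l-q_l\|\le2\sqrt{\Gamma|\Theta|/B}+1/T=o(1). \tag{C.2}
$$

### C.2. The Receivers' Payoffs

Fix Receiver $i$ and one of the first $1/\varepsilon$ rivals $\rho$. By (C.2), his expected payoff in block $l+2$ is at least that of any rule that is constant on the cells $S^l$, less $o(1)$.

The rule $\bar\rho_{i,l}$ is within $|A_i|\varepsilon^2$ of such a rule. Its expected payoff is the rival's weighted average payoff in block $l$. So our algorithm matches the rival with a delay of two blocks, up to $O(\varepsilon)+o(1)$.

For Receiver $i$, the weight of block $l$ converges to $e^{-l\varepsilon/c_i}(1-e^{-\varepsilon/c_i})$. The delay therefore costs at most $2\varepsilon/c_i+o(1)$. Blocks $L$ and beyond have weight at most $e^{-1/\varepsilon}\le\varepsilon$. Hence

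$$
\mathcal U_i(\sigma,\rho)-\mathcal U_i(\sigma,\tau)\le O(\varepsilon)+o(1)\quad\text{for all }\sigma. \tag{C.3}
$$

### C.3. The Sender's Payoff

Let $\sigma\in\Sigma_\delta(\kappa)$, and condition on the data. Put $S_L=p$, $t_0=0$ and $t_l=(l+2)B/T$ for $1\le l\le L$. With the signals $S_0,\dots,S_{L-1}$ above, this is a schedule $\mathcal S$.

The algorithm's recommendations and the rational Receiver's replies form a plan for $\mathcal S$. If the rational Receiver randomizes at ties, we condition on his randomization as well.

**The plan's value.** Actual play follows the plan except at dates before $2B/c_1$ or from $t_LT$ onward. These dates have weight $O(\varepsilon)+o(1)$. The plan's flow payoff is a step function with at most $mL$ jumps, so replacing the discounted sum by an integral costs $o(1)$. The Sender's payoff is thus at most the expected value of the plan plus $O(\varepsilon)+o(1)$.

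**The plan's regret.** The rational Receiver has no regret. By (C.2), the expected regret of the plan is at most $\sum_{l<L}\mathbb E\|\hat q_l-q_l\|=o(1)$. By Lemma 2 and Markov's inequality, the plan's value is at most $V(C(\mathcal S)+\varepsilon)+\varepsilon$, except with probability $o(1)$.

**The schedule's cost.** If $\kappa=\infty$, no bound is needed. Otherwise, normalize the rounded version of $\bar f_l$. This gives a forecast that is constant on cells and is at least $\bar f_l/(1+|\Theta|\varepsilon^2)$. Conditional entropy is at most the logarithmic loss of any such forecast. By convexity of $-\log$, and conditionally on the data,

$$
H(\theta\mid S^l)\le\frac1B\sum_{n\text{ in block }l}\mathbb E[-\log f_n(\theta)]+|\Theta|\varepsilon^2 .
$$

The choice of times gives

$$
C(\mathcal S)\le\frac BT\sum_{l<L}\big[H(\theta\mid S^l)-H(\theta\mid p)\big]+\frac{2B}T\log|\Theta| .
$$

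Take expectations over the data, and apply (A.1) and (C.1) with $N=LB$. This yields $\mathbb E\,C(\mathcal S)\le\kappa+O(\varepsilon)+o(1)$.

Since $V$ is concave and nondecreasing, the three bounds combine to give

$$
\mathcal U_s(\sigma,\tau)\le V\big(\kappa+O(\varepsilon)+o(1)\big)+O(\varepsilon)+o(1). \tag{C.4}
$$

### C.4. Putting It Together

For each $\varepsilon$, all the $o(1)$ terms are below $\varepsilon$ once $\delta$ exceeds a threshold. This threshold is the same for all $\sigma$, $u$ and $\kappa$, and for all $\pi$ with $\min_\theta\pi(\theta)\ge\varepsilon$.

Let $\varepsilon(\delta)\to0$ slowly enough that $\delta$ eventually exceeds the threshold for $\varepsilon(\delta)$. Let $\tau^*$ use the construction with $\varepsilon=\varepsilon(\delta)$.

By (C.3), $\tau^*$ is efficient. By (C.4) and continuity of $V$, the limit superior of the Sender's best payoff is at most $V(\kappa)$. Theorem 1 supplies the reverse inequality. ∎

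*Proof of Corollary 1.* Let the Sender use the uniform table of Appendix B, constructed with a sufficiently small tolerance. By (B.3) and Theorem 2, her payoff is within $\varepsilon$ both of $V(\kappa)$ and of her best payoff against $\tau^*$. The table learner is an exact best reply to this lottery for every algorithmic Receiver. By efficiency, $\tau^*$ does as well up to $o(1)$. ∎

## D. Proofs for Applications

*Proof of Proposition 1.* A nondecreasing concave function with $V(\kappa)=V(0)$ for some $\kappa>0$ is constant. Since $V(\infty)=\sup_{\kappa<\infty}V(\kappa)$, part 1 follows.

With one Receiver, the expectation in $W$ at each $t$ is the payoff from the strict public signal $S^{l(c_1t)}$. It is at most $V(0)$, which gives part 2.

In part 3, that expectation is the payoff from announcing $S^{l(c_1t)}$ publicly and $S^L$ to the rational Receiver. So $V(\infty)$ is at most the static value. Conversely, any strict pair of a public and a private signal defines a schedule with $L=1$. Its payoff tends to the static payoff as $t_1\to\infty$. ∎

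*Proof of Proposition 2.* At a common strict belief that gives probability $q$ to $H$, the buyers act alike. At the low price, profit is $2x_L-q(e_1+e_2)\le2x_L(1-q)$. At the high price they buy only if $q>\beta$, so profit is at most zero. Taking expectations gives $V(0)\le2x_L\pi(L)$.

For the lower bound, let $S_0$ be the price and let $S_1$ be constant. Post $x_H$ always in state $H$, and in state $L$ just often enough that the posterior at $x_H$ is $\beta$. Then $x_H$ has probability $\pi(H)/\beta$, and the schedule has zero cost.

Consider the plan in which both buyers accept $x_L$ and only the rational buyer accepts $x_H$. It has zero regret, and its flow payoff is the stated bound. Apply Lemma 2 with arbitrarily small $\varepsilon\le\kappa$, and let $t_1\to\infty$. ∎

*Proof of Proposition 3.* For a strict schedule, let $G_l=\mathbb E\max_a\sum_\theta q_l(\theta)v(\theta,a)$. This sequence is nondecreasing, and $G_L-G_0\le G$. Receiver $i$ gains $G_l-G_{l-1}$ from time $t_l/c_i$ onward. Therefore

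$$
W=\sum_{l=1}^L(G_l-G_{l-1})\big(e^{-t_l/c_2}-e^{-t_l/c_1}\big).
$$

The function $s\mapsto e^{-s/c_2}-e^{-s/c_1}$ is maximized at $s^*=c_1\log(1/c)/(1-c)<1$, where it equals $(1-c)c^{c/(1-c)}$. This proves the upper bound.

For the lower bound, we may assume $|\Theta|\ge2$. Let $S_0$ and $S_2$ be constant, let $S_1=\theta$, and set $t_1=s^*$. The cost is $s^*H(\theta)<\log|\Theta|\le\kappa$. At each node of depth 0 or 1, prescribe to both Receivers the same best reply, chosen to be uniquely optimal at some belief. This plan has zero regret. Apply Lemma 2 and let $t_2\to\infty$. ∎
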